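\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\T}{\mathbb T}
\newcommand{\PW}{\mathcal{PW}_\Phi}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}

\title{A Tight Lower Bound for Orlicz-Wasserstein Transport\\ with Marginal Penalties on a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Orlicz-Wasserstein (OW) transport on a graph when mass may be discarded at a price. Le, Nguyen, Hino and Fukumizu set aside the direct formulation, which adds marginal penalties to OW, as a difficult two-level problem. They proposed Orlicz-EPT instead, which binary search solves to accuracy $\eps$ with $O(\log(1/\eps))$ transport problems. We show that the direct formulation has no comparable algorithm unless $\mathrm P=\mathrm{NP}$. For every regular $N$-function, including powers and the exponential functions used in their work, it is NP-hard with constant penalties on \emph{one fixed tree}, and also in the Euclidean plane. In particular, the generalized Wasserstein distance of Piccoli and Rossi is NP-hard to compute for every rational order $p>1$. Unconditionally, the outer univariate objective can have exponentially many local minima. We also determine the cost of accuracy. The problem can be solved in time $\eps^{-1/2}$, up to factors polynomial in the input size and $\log(1/\eps)$, and under the Strong Exponential Time Hypothesis the exponent $1/2$ is optimal for each regular $N$-function.
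\end{abstract}

\section{Introduction}

Orlicz-Wasserstein (OW) distances measure the displacement of a transport plan in an Orlicz norm~\cite{sturm}. They contain the $p$-Wasserstein distances, and with exponential $N$-functions they detect small masses that travel far, which is useful in Bayesian mixture models~\cite{guha}. Computing them involves an outer search over a scale and an inner optimal transport (OT) problem.

For measures of different masses, Le et al.~\cite{le} name two direct extensions of OW: prescribing the transported mass, or penalizing the marginals. They regard both as computationally difficult and take another route. They rewrite entropy partial transport (EPT) as a balanced problem and apply the Orlicz norm afterwards. The result, Orlicz-EPT, is computable by binary search because its inner value is monotone in the scale~\cite[Proposition~3.3]{le}. Their second proposal, Orlicz-Sobolev transport (OST), reduces to a single univariate minimization~\cite[Theorem~4.2]{le}.

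We ask how far these results extend to the direct formulations. With prescribed mass, the inner value is still monotone and binary search still applies. With marginal penalties, the problem is again a univariate minimization, and each evaluation is one linear program (LP). It is natural to expect that it is also tractable, at least on a tree. We show that it is not.

\paragraph{Contribution.} We prove two main results.
\begin{itemize}
\item Penalized OW is NP-hard on a fixed tree with $45$ leaves and in $\R^2$. Under the Strong Exponential Time Hypothesis (SETH), no algorithm polynomial in the input size has accuracy dependence $\eps^{-1/2+\delta}$. The same construction gives $O(n)$ atoms for which the outer objective has $2^{n-1}$ local minima.
\item The exponent $1/2$ is attained on every graph, with arbitrary penalty weights.
\end{itemize}
To our knowledge, no hardness result was known even for the quadratic case, the distance $W_2^{a,b}$ of Piccoli and Rossi~\cite{pr}.

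\paragraph{Organization.} We fix notation in \S\ref{sec:prelim}, state the lower bounds in \S\ref{sec:lower} and the algorithmic results in \S\ref{sec:upper}. Earlier work is discussed in \S\ref{sec:related}, and \S\ref{sec:conclusion} concludes. Appendix~\ref{app} contains all proofs.

\section{Preliminaries}\label{sec:prelim}

This section describes the spaces, the $N$-functions and the model of computation.

\textbf{Graph.} As in~\cite{le}, a graph $\G$ consists of its nodes and all points on its edges, with the shortest-path metric $d$. On $\R^2$, $d$ is the Euclidean distance. Our fixed tree $\T$ is built as follows. Join a node $o_0$ to each of $o_1,\dots,o_{14}$ by a path of two unit edges, with midpoint $o'_r$. Then attach pendant edges of length $10$: two at each $o_r$ for $0\le r\le14$, one at each $o'_r$, and one more at $o_0$.

\textbf{Partial plans.} All measures are nonnegative and finitely supported, and $|\mu|$ is the total mass of $\mu$. Let $\Pi_\le(\mu,\nu)$ be the set of plans $\gamma$ with marginals $\gamma_1\le\mu$ and $\gamma_2\le\nu$. For weights $w_1,w_2\ge0$, the marginal penalty of EPT~\cite[\S3.1]{le} is
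\[
\rho(\gamma):=\int w_1\dd(\mu-\gamma_1)+\int w_2\dd(\nu-\gamma_2).
\]

\textbf{Regular $N$-functions.} An $N$-function is a strictly increasing convex $\Phi:[0,\infty)\to[0,\infty)$ such that $\Phi(s)/s$ tends to $0$ at $0$ and to $\infty$ at $\infty$. We call it \emph{regular} if:
\begin{itemize}
\item[(R1)] $\Phi$ is smooth on $(0,\infty)$, and $\Phi''>0$ there;
\item[(R2)] $\Phi$ and each fixed derivative can be evaluated at a rational $s>0$ within $2^{-j}$, in time polynomial in $j$, the bit length of $s$, and $\log(e+\Phi(s))$;
\item[(R3)] $s\Phi''(s)/\Phi'(s)+\log(e+\Phi(2s))\le C\log(e+\Phi(s))$ for some $C$ and all $s>0$.
\end{itemize}
Examples are $e^s-s-1$, $(1+s)\log(1+s)-s$, and, for rational $p>1$, both $s^p$ and $e^{s^p}-1$. The lower bounds do not use (R3). We write
\[
F_t(\gamma):=\int\Phi\bigl(d(x,y)/t\bigr)\dd\gamma(x,y),\qquad \|d\|_\gamma:=\inf\{t>0:F_t(\gamma)\le1\}.
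\]

\textbf{Complexity.} The function $\Phi$ is fixed. Positions, lengths, masses, weights and parameters are rational, with total bit length $L$. SETH~\cite{ip} asserts that for every $\delta>0$ there is a clause width for which CNF satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

\section{Penalized Orlicz-Wasserstein: The Limit of Binary Search}\label{sec:lower}

We first write down the penalized problem, which~\cite{le} describes only in words, and then state the lower bounds.

\subsection{The Two-Level Problem}

\begin{definition}[Penalized OW]
For $b>0$, let
\begin{equation}\label{eq:def}
\PW(\mu,\nu):=\inf_{\gamma\in\Pi_\le(\mu,\nu)}\bigl[\rho(\gamma)+b\,\|d\|_\gamma\bigr].
\end{equation}
Let $U:=\rho(0)$ be the cost of discarding all mass. For $0<\eps<1$, an \emph{$\eps$-solution} is a number within $\eps U$ of $\PW(\mu,\nu)$.
\end{definition}

Equivalently, $\PW(\mu,\nu)=\inf_{t>0}J(t)$, where
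\begin{equation}\label{eq:J}
J(t):=bt+P(t),\qquad P(t):=\min\{\rho(\gamma):\gamma\in\Pi_\le(\mu,\nu),\ F_t(\gamma)\le1\}.
\end{equation}

\begin{remark}[Special cases]
In the limit case $\Phi(s)=s$, problem~\eqref{eq:def} is EPT with $\lambda=0$, a single LP. For $\Phi(s)=s^p$ and $w_1=w_2\equiv a$, it is the generalized Wasserstein distance
\[
W_p^{a,b}(\mu,\nu)=\inf_{|\tilde\mu|=|\tilde\nu|}\bigl[a|\mu-\tilde\mu|+a|\nu-\tilde\nu|+bW_p(\tilde\mu,\tilde\nu)\bigr]
\]
of~\cite{pr}, where it is shown that one may restrict to $\tilde\mu\le\mu$ and $\tilde\nu\le\nu$.
\end{remark}

\subsection{Lower Bounds}

\begin{theorem}[Hardness]\label{thm:hard}
Let $\Phi$ be regular, let the space be $\T$ or $\R^2$, and let $w_1=w_2\equiv1/2$.

i) Computing an $\eps$-solution, with $\eps$ given in binary, is NP-hard.

ii) Under SETH, for no $\delta\in(0,1/2)$ can an $\eps$-solution be computed in time $\eps^{-1/2+\delta}\poly(L)$.
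\end{theorem}

We prove this in \S\ref{app:network}--\S\ref{app:hard}. Subdividing $\T$ at the atoms gives the same bounds for measures supported on nodes.

\begin{corollary}[Piccoli--Rossi distance]
For every rational $p>1$, computing $W_p^{a,b}$ between finitely supported measures in $\R^2$ to a prescribed number of bits is NP-hard.
\end{corollary}

The next result needs no complexity assumption.

\begin{theorem}[Exponentially many local minima]\label{thm:minima}
Let $\Phi$ be regular. For every large $n$ there is an instance on $\T$, with constant weights and $O(n)$ atoms, for which $J$ has at least $2^{n-1}$ local minima separated by points where $J$ is strictly larger.
\end{theorem}

We prove this in \S\ref{app:minima}.

\textbf{Discussions.} The mechanism is simplest for $\Phi(s)=s^2$. Let $C(z)$ be the least quadratic cost of moving mass $z$. Up to a constant, \eqref{eq:def} minimizes $b\sqrt{C(z)}-z$, so it asks whether the convex function $C$ dips below a given parabola. We make $C$ follow that parabola through $2^n$ vertices, one for each truth assignment, and dip below it only near satisfying assignments. The vertices are about $2^{-n}$ apart, and convexity allows dips of depth about $4^{-n}$. This accounts for the exponent $1/2$. For other $\Phi$, the parabola becomes a curve that depends on the instance, and changing $t$ no longer rescales all costs by a common factor. We cancel both effects to any fixed order.

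\section{A Matching Algorithm}\label{sec:upper}

We now show that the exponent in Theorem~\ref{thm:hard} is the right one.

\begin{theorem}[Optimal dependence on accuracy]\label{thm:alg}
Let $\Phi$ be regular. On any input graph or in $\R^2$, and for any nonnegative weights, an $\eps$-solution can be computed in time $\eps^{-1/2}\poly(L,\log(1/\eps))$.
\end{theorem}

We prove this in \S\ref{app:alg}. A grid search in~\eqref{eq:J} uses about $\eps^{-1}$ LPs. We save a square root by extracting a monotone quantity from the primal and dual LP solutions. Wherever this quantity changes little, $P$ is close to a fractional linear function and can be interpolated.

For integer powers, hardness disappears in one dimension.

\begin{proposition}[Paths]\label{prop:line}
Let $\Phi(s)=s^p$ with an integer $p\ge2$, and let the weights be constant. On a path or on $\R$, an $\eps$-solution can be computed in time $\poly(L,\log(1/\eps))$.
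\end{proposition}

We prove this in \S\ref{app:line}.

\section{Related Works and Discussions}\label{sec:related}

We compare our results with earlier work and identify the ideas we borrow.

\textbf{Orlicz-EPT and OST~\cite{le}.} Orlicz-EPT places the price of discarded mass inside the Orlicz norm, while~\eqref{eq:def} places it outside. For $\Phi(s)=s$ and $\lambda=0$ the two agree. Theorem~\ref{thm:hard} shows that for regular $\Phi$ this choice separates binary search from an NP-hard problem. As in~\cite{le}, we use the extra point of Caffarelli and McCann~\cite{cm} to account for discarded mass.

\textbf{Parametric flows~\cite{zadeh,ds}.} Zadeh built networks whose minimum cost has exponentially many breakpoints as a function of the flow value. The closest work to ours is that of Disser and Skutella. They simplified these networks and, by reduction from Partition, proved NP-hardness of questions such as whether a parametric flow ever uses a given arc. The recursion in Lemma~\ref{lem:counter} is their counting gadget with different capacities and costs. We combine such gadgets so that the value function itself encodes a formula, at a resolution that gives the tight exponent. The conversion of a flow problem into a transportation problem is classical~\cite{amo}.

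\textbf{Low-rank nonconvex optimization~\cite{pv,matsui,ms,rote}.} Over general polytopes, it is NP-hard to minimize a quadratic with one negative eigenvalue~\cite{pv} or a product of two linear functions~\cite{matsui}. Those results do not cover transport polytopes with metric costs. For powers, the objective in~\eqref{eq:def} depends on two linear forms. Approximation schemes are known for such objectives~\cite{ms}, and $\eps^{-1/2}$ is the classical rate for approximating a convex curve~\cite{rote}. The new part of Theorem~\ref{thm:alg} is therefore the case of general $\Phi$, where the objective need not have low rank.

\textbf{Partial transport on the line~\cite{ct,angrick}.} For atoms of equal mass, these works compute the optimal cost for all transported masses efficiently. Proposition~\ref{prop:line} allows arbitrary masses and does not aim at a fast running time.

\textbf{Scope.} Our hard instances have unequal atom masses and require high accuracy. By Theorem~\ref{thm:alg}, high accuracy is unavoidable unless $\mathrm P=\mathrm{NP}$. We make no claim about Kullback--Leibler penalties, or about the later variant of $W_p^{a,b}$ in~\cite{pr2}, which normalizes and combines the two terms differently.

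\section{Conclusion}\label{sec:conclusion}

Unless $\mathrm P=\mathrm{NP}$, the logarithmic dependence on accuracy enjoyed by Orlicz-EPT does not extend to OW with marginal penalties, even on a fixed tree. Under SETH, the best possible dependence is $\eps^{-1/2+o(1)}$ for every regular $N$-function. We have not tried to minimize the number of leaves, and finding the smallest hard tree remains open.

\appendix
\section{Detailed Proofs}\label{app}

In \S\ref{app:network}--\S\ref{app:minima} we fix $\Phi$, an integer $k\ge2$ and a clause width. We take a CNF formula with $n$ variables and $m\ge1$ distinct, non-tautological clauses, so $m\le\poly(n)$. We assume that $n$ is large. The letter $c$ denotes positive constants depending only on the fixed data, and $\tO$ hides factors polynomial in $n$. Set
\[
N:=2^n,\qquad h:=2^{-\lceil3n/(k-1)\rceil},\qquad\Delta:=h/N,\qquad\eta:=\Delta^2/(nm).
\]
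Since $h^{k+1}\le2^{-n}\Delta^2$, every error of size $\tO(h^{k+1})$ is $o(\eta)$.

\subsection{Encoding a Formula in a Network}\label{app:network}

A \emph{network} is an acyclic directed graph with two terminals and with nonnegative arc capacities and costs. Its \emph{value function} at $v$ is the least cost of a flow of value $v$. A \emph{cube} is a subset of $[0,N+1]$ of the form $\{j_0+\sum_{i=1}^r\beta_ix_i:x\in\{0,1\}^r\}$, where $j_0$ is an integer and $1\le\beta_1<\dots<\beta_r<N$ are powers of two.

\begin{lemma}[Counters]\label{lem:counter}
For each cube $Q$ there is a network with value function $\sum_{j\in Q}(v-j)_+$ on $[0,N]$, and with costs and capacities at most $N+1$. It is built from two isolated terminals in at most $n+2$ stages. Each stage adds two new terminals and at most four arcs among the new and previous terminals. All but at most two of these arcs, called priced, have cost $0$. The network is planar with degrees at most $4$, and its final terminals have degree $2$ and lie on the outer face.
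\end{lemma}

\begin{proof}
Let $\Sigma_i:=\beta_1+\dots+\beta_i$ and $V_i(v):=\sum_{x\in\{0,1\}^i}(v-\sum_l\beta_lx_l)_+$. We have $\beta_i\ge\Sigma_i/2$, and the subset sums are symmetric about $\Sigma_i/2$. Hence
\begin{equation}\label{eq:sym}
V_i(v)=V_{i-1}(v)\ \text{ for }v\le\Sigma_i/2,\qquad V_i(v)=V_i(\Sigma_i-v)+2^{i-1}(2v-\Sigma_i).
\end{equation}
We claim that after stage $i\le r$ the maximum flow is $\Sigma_i$ and the value function is $V_i$. This is trivial for $i=0$. Given terminals $\mathsf s',\mathsf t'$, stage $i$ adds terminals $\mathsf s,\mathsf t$, arcs $\mathsf s\to\mathsf s'$ and $\mathsf t'\to\mathsf t$ of cost $0$, and arcs $\mathsf s\to\mathsf t'$ and $\mathsf s'\to\mathsf t$ of cost $2^{i-1}$. All four have capacity $\Sigma_i/2$.

If $z$ units pass through the old network, the other $v-z$ units are split between the priced arcs, each of which can then carry at most $\Sigma_i/2-z$. So the feasible values are $0\le z\le\min\{v,\Sigma_i-v,\Sigma_{i-1}\}$. The cost $2^{i-1}(v-z)+V_{i-1}(z)$ is non-increasing in $z$ and constant for $z\ge\Sigma_{i-1}$. Its minimum therefore equals its value at $z=\min\{v,\Sigma_i-v\}$, which is $V_i(v)$ by~\eqref{eq:sym}.

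Two more stages each add arcs $\mathsf s\to\mathsf s'$ and $\mathsf t'\to\mathsf t$ of cost $0$ and capacity $N$, together with an arc $\mathsf s\to\mathsf t$. In the first, this arc has cost $2^r$ and capacity $N$, which extends the value function $V_r$ to $[0,N]$. In the second, it has cost $0$ and capacity $j_0$, which gives $V_r(v-j_0)$.

For planarity, draw the paths $\mathsf s'\mathsf s\mathsf t'$ and $\mathsf s'\mathsf t\mathsf t'$ on opposite sides of the old network. Each of the last two stages adds a single path in the outer face.
\end{proof}

For $1\le j\le N$, let $u(j)$ be the number of clauses violated by the binary digits of $j-1$, and let $u(0):=1$. Let $a=(a_2,\dots,a_k)$ range over a closed ball $\mathcal B$ on which $a_2>0$. The ball does not depend on $n$ and is chosen in \S\ref{app:calibration}. Put $q_a(v):=\sum_{r=2}^ka_rv^r$, which is convex on $[0,h]$. Let $G_a$ be the piecewise linear function on $[0,h]$ interpolating
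\[
G_a(j\Delta)=q_a(j\Delta)+\eta\,(u(j)-1),\qquad 0\le j\le N.
\]

\begin{lemma}[Formula network]\label{lem:formula}
The function $G_a$ is the value function of polynomially many rescaled counters joined in series. The graph and its capacities do not depend on $a$. Capacities and costs are $O(h)$, and the costs are $O(h)$-Lipschitz in $a$.
\end{lemma}

\begin{proof}
The assignments violating clause $i$ form a cube $Q_i\subset[0,N-1]$. Let $E(j):=q_a((j+1)\Delta)-2q_a(j\Delta)+q_a((j-1)\Delta)$ and
\[
W:=(q_a(\Delta)-\eta)\one_{\{0\}}+\eta\one_{\{1\}}+\eta\sum_{i=1}^m\bigl(\one_{Q_i}-2\cdot\one_{Q_i+1}+\one_{Q_i+2}\bigr)+E\,\one_{[1,N]}.
\]
Then $G_a(0)=0$, $W(0)=G_a(\Delta)$, and $W(j)$ is the second difference of $G_a$ at $j\Delta$ for $1\le j<N$. Hence $G_a(v)=\sum_{j\ge0}W(j)(v/\Delta-j)_+$ on $[0,h]$.

We now write $W$ as a nonnegative combination of indicators of cubes. The expression $E(j)/\Delta^2-2a_2$ is a polynomial in $(j\Delta,\Delta)$ of degree at most $k-2$ without constant term. Substitute $j\Delta=\Delta+\sum_{i=0}^{n-1}2^i\Delta x_i$, where the $x_i$ are the digits of $j-1$. The coefficients in this substitution sum to $h$. We get polynomially many monomials in the $x_i$, with coefficients that are linear forms in $a$ of total norm $O(h)$. Each monomial is the indicator of a cube in $[1,N]$.

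Rewrite each resulting term of $W$, and each term $-2\eta\one_{Q_i+1}$, using
\[
\alpha\one_Q=\alpha_+\one_Q+\alpha_-\one_{[1,N]\setminus Q}-\alpha_-\one_{[1,N]}.
\]
If $Q$ fixes $l$ digits of $j-1$, then $[1,N]\setminus Q$ is a disjoint union of $l$ cubes. The total coefficient of $\one_{[1,N]}$ becomes $\Delta^2(2a_2-2/n+O(h))>0$. So all coefficients are now nonnegative. They are $O(\Delta^2)$, and $O(\Delta^2)$-Lipschitz in $a$.

For each term $\alpha\one_Q$, take the counter of $Q$, multiply its capacities by $\Delta$ and its costs by $\alpha/\Delta$. Chain a start node, the counters and an end node by connecting arcs of cost $0$ and capacity $h$. Value functions add in series, which gives $G_a$.
\end{proof}

\subsection{Placing the Network in the Tree and in the Plane}\label{app:layout}

Replacing $\Phi$ by $\Phi(\alpha\,\cdot)$ multiplies $\|d\|_\gamma$ by $\alpha$, so it only rescales $b$ and $t$. We use this freedom as follows.

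\begin{lemma}[Choice of scale]
After such a replacement with rational $\alpha>0$, there is a rational $d_0\in(0,3)$ with
\begin{equation}\label{eq:scale}
d_0\Phi'(d_0)<\Phi(6),\qquad 1+\frac{d_0\Phi''(d_0)}{2\Phi'(d_0)}<\frac{6\Phi'(6)}{\Phi(6)}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\zeta(s):=s\Phi'(s)/\Phi(s)-1>0$. Since $\Phi(s)/s\to\infty$, we have $\int_1^\infty\zeta(s)\dd s/s=\infty$. So $\zeta(2s)\le\zeta(s)/2$ cannot hold for all $s$, and some $D$ satisfies $\zeta(D/2)<2\zeta(D)$. Apply Cauchy's mean value theorem to $s\Phi'(s)$ and $\Phi(s)$ on $[0,D/2]$. It gives $d_0\in(0,D/2)$ with $d_0\Phi''(d_0)/\Phi'(d_0)=\zeta(D/2)$. By convexity, $d_0\Phi'(d_0)\le\Phi(2d_0)<\Phi(D)$. Thus~\eqref{eq:scale} holds with $D$ in place of $6$. Perturb $d_0$ and $D$ to rationals, and rescale $D$ to $6$.
\end{proof}

Define the integers $n_l:=(-1)^{l-1}\binom kl\,k!/l$ for $1\le l\le k$, and $K:=\sum_l|n_l|$. The $k$th difference of a polynomial of degree below $k$ vanishes, so
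\begin{equation}\label{eq:fd}
\textstyle\sum_ln_l\,l=k!,\qquad\sum_ln_l\,l^r=0\quad(2\le r\le k).
\end{equation}

Extend the formula network by an entry arc from a new node $x_*$ to the start node, and by an exit arc leaving the end node. Both have cost $0$ and capacity $h$. A \emph{layout} subdivides the arcs into \emph{steps}, which inherit their capacities, and deletes the head of the last step of the exit arc. It assigns a \emph{source} point to each node and a \emph{sink} point $y_e$ to each step $e$. The sink of the headless step is called $y_*$. There is one further source $x_B$ and one further sink $y_B$, called the \emph{ballast}. A source--sink pair is \emph{incident} if it is $(x_B,y_B)$, or $(x,y_e)$ with $x$ an endpoint of $e$.

\begin{lemma}[Layouts]\label{lem:layout}
In both $\T$ and $\R^2$ one can construct in polynomial time a layout independent of $a$. It comes with a number $\tau\in[1/\poly(n),1/n]$ and functions $f_t$ on sources, $g_t$ on sinks, and $\psi_t$ near $0\in\R$, such that the following hold uniformly for $t\in[1/2,2]$.
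\begin{itemize}
\item[(L1)] We have $d(x_B,y_B)=d_0$. Other incident pairs are at distance $6+O(\tau)$, and the remaining source--sink pairs are at distance at least $5$.
\item[(L2)] The reduced cost $\Phi(d(x,y)/t)-f_t(x)-g_t(y)$ is $0$ on incident pairs and at least $c\tau^2$ on all others. Also $f_t(x_*)-f_t(x)\ge c\tau^2$ for $x\ne x_*$, and $g_t(y_*)-g_t(y)\ge c\tau^2$ for $y\ne y_*$.
\item[(L3)] Each priced arc contains $K$ steps labelled $+$ and $K$ labelled $-$. Sliding the sink of such a step $e$ by a small distance $\xi$ in a specified direction changes
\[
\Phi(d(\mathrm{tail}(e),y_e)/t)-\Phi(d(\mathrm{head}(e),y_e)/t)
\]
by $\pm\psi_t(\xi)$, according to the label. Here $\psi_1'(0)\ge c\tau$ and $\psi_t^{(k+1)}=O(1)$.
\item[(L4)] Let $\kappa(t):=f_t(x_*)+g_t(y_*)$ and $\chi(t):=\psi_t'(0)/\psi_1'(0)$. As $n\to\infty$, $\kappa$ tends to $\Phi(6/t)$ and $\chi$ tends to a positive smooth function, both in $C^{k+1}[1/2,2]$.
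\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Routing for the tree.} List the nodes from top to bottom: first the start node, then the counters in series order, then the end node. Within a counter, list the pairs of terminals from newest to oldest. Split each priced arc at a new node, listed just above the terminals added in its stage. Give the listed nodes the positions $(0,l)$, with levels $l=0,K,2K,\dots$ counted from the bottom. Put $x_*$ at $(0,\Lambda)$, one level above the start node.

Assign each arc a column $r\in\{1,\dots,14\}$ so that arcs in the same column have disjoint closed intervals of levels. This is possible for the following reason. A stage now has at most six arcs, and they stay among the nodes of that stage and the previous one. So odd stages can use columns $1$--$6$ and even stages columns $7$--$12$. The connecting arcs use columns $13$ and $14$ alternately.

Route an arc from level $l$ to level $l'$ as $(0,l),(r,l),\dots,(r,l'),(0,l')$, using two \emph{horizontal} steps and unit \emph{vertical} steps. The entry and exit arcs are single vertical steps in column $0$, the latter from level $0$ to level $-1$. Every priced arc makes at least $K$ upward and $K$ downward steps.

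\textbf{Points in the tree.} Let $\tau:=1/(n\Lambda)$. Write $\ell(x)$ for twice the level of $x$, and $\ell(y_e)$ for the sum of the two endpoint levels of $e$. In particular $\ell(y_*)=-1$. Heights on a pendant edge are measured from its base.
\begin{itemize}
\item A source $x$ in column $r$ lies on the first pendant edge at $o_r$, at height $3+\tau\ell(x)$.
\item The sink $y$ of a vertical step in column $r$ lies on the second one, at height $3-\tau\ell(y)$.
\item The sink $y$ of a horizontal step between columns $0$ and $r$ lies on the pendant edge at $o'_r$, at height $2-\tau\ell(y)$.
\item The ballast lies on the third pendant edge at $o_0$, at heights $7$ and $7+d_0$.
\end{itemize}
If $e$ meets the column of $x$, then $d(x,y_e)=6+\tau(\ell(x)-\ell(y_e))$. Otherwise the distance exceeds this number by at least $2$. This gives (L1).

\textbf{Potentials for the tree.} Put
\[
\varphi(i):=\Phi((6+\tau i)/t),\qquad\vartheta:=\tfrac12(\varphi(1)-\varphi(-1)),\qquad\omega(i):=\varphi(i)-\vartheta i.
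\]
By (R1), $\omega''\ge c\tau^2$ for $|i|\le2\Lambda+2$. So $\omega(i+1)-\omega(i-1)$ vanishes at $i=0$ and has derivative at least $2c\tau^2$. Hence $\omega$ is minimal among even integers only at $0$, and among odd integers only at $\pm1$, each time with a gap of at least $2c\tau^2$. Also $\omega(0)\le\omega(1)$ by convexity.

Let $\omega_y$ be $\omega(0)$ for horizontal steps and $\omega(1)$ for vertical ones. Define
\[
f_t(x):=\tfrac12\varphi(0)+\vartheta\ell(x),\qquad g_t(y):=\omega_y-\tfrac12\varphi(0)-\vartheta\ell(y),
\]
and $f_t(x_B)=g_t(y_B):=\frac12\Phi(d_0/t)$. If $e$ meets the column of $x$, the reduced cost of $(x,y_e)$ is $\omega(\ell(x)-\ell(y_e))-\omega_{y_e}$. Otherwise it is larger by at least a constant. All non-ballast potentials equal $\frac12\Phi(6/t)+O(1/n)$, and the ballast is at distance at least $7$ from all other points. So the inequalities of (L2) involving the ballast hold with a constant gap. Finally, $\ell$ is largest among sources only at $x_*$ and smallest among sinks only at $y_*$, and $\vartheta\ge c\tau$. This gives (L2).

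For (L3), increase the height of a vertical sink by $\xi$. The change is
\[
\psi_t(\xi):=\Phi((6+\tau+\xi)/t)-\Phi((6-\tau+\xi)/t)-2\vartheta
\]
on a downward step, and $-\psi_t(\xi)$ on an upward step. We have $\psi_t'(0)/(2\tau)\to\Phi''(6/t)/t^2$ and $\kappa(t)=\omega(1)+(2\Lambda+1)\vartheta\to\Phi(6/t)$, with all derivatives in $t$. This gives (L3) and (L4).

\textbf{The plane.} A connected planar graph with degrees at most $4$ can be drawn in polynomial time in a square grid of polynomial size, with its edges as internally disjoint grid paths~\cite{tt}. Draw the extended network in this way, refine the grid by the factor $2K$, and scale the spacing to $12$. The steps are the grid edges used, with sources at grid points and sinks at midpoints. Incident pairs are at distance $6$, and other pairs at distance at least $6\sqrt5$.

With $\tau:=1/n$, move $x_*$ by $\tau$ directly away from its only incident sink, and $y_*$ by $\tau$ directly away from its only incident source. Put the ballast far away, with the same potentials as before. Let $f_t(x_*)=g_t(y_*):=\varphi(1)-\frac12\varphi(0)$, and let all remaining potentials be $\frac12\varphi(0)$. Slide sinks toward the head on steps labelled $+$, and toward the tail on steps labelled $-$. Then (L1)--(L4) hold with $\psi_t(\xi):=\Phi((6+\xi)/t)-\Phi((6-\xi)/t)$.
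\end{proof}

\subsection{The Transport Instance}\label{app:instance}

For a priced arc of cost $\pi$, let $\xi:=\pi/(k!\,\psi_1'(0))=\tO(h)$. For each $1\le l\le k$, choose $|n_l|$ unused steps of the arc labelled with the sign of $n_l$, and slide their sinks by $l\xi$. By~\eqref{eq:fd} and Taylor's theorem,
\begin{equation}\label{eq:arc}
\textstyle\sum_ln_l\,\psi_t(l\xi)=\chi(t)\,\pi+\tO(h^{k+1}).
\end{equation}
From now on, $d$ refers to the positions after sliding. The potentials are unchanged.

Let $\nu(y_e)$ be the capacity of $e$. Let $\mu(x)$ be the total capacity of the steps entering $x$, except that $\mu(x_*):=h$. Give each ballast point the mass $B$. Let $\gamma^0$ be the plan that moves the whole ballast and fills each $y_e\ne y_*$ from the head of $e$. Write $A(t):=F_t(\gamma^0)$ and $M:=|\gamma^0|$, so that $|\mu|=|\nu|=M+h$. We choose $B$ so that $A(1)=1$. The non-ballast mass is $\tO(h)$, so both $B$ and $M$ equal $1/\Phi(d_0)+\tO(h)$. For $-M\le v\le h$, define
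\[
C_t(v):=\min\{F_t(\gamma):\gamma\in\Pi_\le(\mu,\nu),\ |\gamma|=M+v\}.
\]

\begin{lemma}[Partial transport cost]\label{lem:cost}
Uniformly in $t\in[1/2,2]$ and $a\in\mathcal B$,
\begin{align*}
C_t(v)&=A(t)+\kappa(t)v+\chi(t)G_a(v)+\tO(h^{k+2})&&\text{for }0\le v\le h,\\
C_t(v)&\ge A(t)+\kappa(t)v+c\tau^2|v|&&\text{for }v<0.
\end{align*}
In the first case, some optimal plan uses only incident pairs.
\end{lemma}

\begin{proof}
Extend a plan $\gamma$ of mass $M+v$ to $\hat\gamma$ by sending $\mu-\gamma_1$ to an extra sink $\hat y$ and supplying $\nu-\gamma_2$ from an extra source $\hat x$. Each extra point handles mass $h-v$. Let $r(x,y)$ be the reduced cost, and put $r(x,\hat y):=f_t(x_*)-f_t(x)$ and $r(\hat x,y):=g_t(y_*)-g_t(y)$. Then
\[
F_t(\gamma)=\int f_t\dd\mu+\int g_t\dd\nu-(h-v)\kappa(t)+\langle r,\hat\gamma\rangle.
\]
Subtracting the same identity for $\gamma^0$ gives
\begin{equation}\label{eq:reduced}
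F_t(\gamma)=A(t)+\kappa(t)v+\langle r,\hat\gamma-\hat\gamma^0\rangle.
\end{equation}
Call the incident pairs, $(x_*,\hat y)$ and $(\hat x,y_*)$ \emph{good}, and all other pairs \emph{bad}. Sinks were moved by $\tO(h)$, which is exponentially smaller than $\tau^2$. So (L2) gives $|r|=\tO(h)$ on good pairs and $r\ge c\tau^2$ on bad pairs.

Suppose $\hat\gamma$ uses only good pairs, and set $\phi_e:=\gamma(\mathrm{tail}(e),y_e)$. Each $y_e\ne y_*$ receives the rest of its capacity from the head of $e$. The marginal conditions at the sources then say exactly that $\phi$ is a flow of value $v$. Conversely, every such flow arises in this way. A flow is constant along the steps of an arc, and each unit on a priced arc contributes~\eqref{eq:arc} to the last term of~\eqref{eq:reduced}. Other arcs contribute $0$. So for $0\le v\le h$, the minimum of that term over good plans is $\chi(t)G_a(v)+\tO(h^{k+2})$. For $v=0$ the only good plan is $\hat\gamma^0$, by acyclicity.

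Now let $\gamma$ be arbitrary, and let $\hat\gamma'$ be a cheapest good plan for the value $\max\{v,0\}$. Regard $\hat\gamma-\hat\gamma'$ as a flow, directing positive entries from source to sink and negative entries backwards. Decompose it into simple cycles and, if $v<0$, simple paths from $\hat x$ to $\hat y$ of total weight $|v|$. Bad pairs occur only with positive sign. So a cycle or path containing one costs at least $c\tau^2-\tO(h)$ per unit. A cycle without bad pairs has nonnegative cost, because adding it to $\hat\gamma'$ gives another good plan. Finally, each path ends with a positive entry $(x,\hat y)$. Here $x\ne x_*$, since $\hat\gamma'(x_*,\hat y)=h=\mu(x_*)$ when $v<0$. So every path contains a bad pair, and both claims follow.
\end{proof}

\subsection{Calibration}\label{app:calibration}

It remains to choose $a$. Set $\sigma:=-\kappa(1)/A'(1)$ and $t_v:=1+\sigma v$. For $v$ near $0$, let
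\[
R_a(v):=\frac{1-A(t_v)-v\,\kappa(t_v)}{\chi(t_v)}.
\]
Then $R_a(0)=R_a'(0)=0$. We want $q_a$ to be the Taylor polynomial of $R_a$. Since $A$ depends on $a$ through the slides, this is a fixed point problem for the map
\[
\Gamma(a):=\bigl(R_a^{(r)}(0)/r!\bigr)_{r=2}^k.
\]

In $C^{k+1}[1/2,2]$, the non-ballast part of $A$ has norm $\tO(h)$ and is $\tO(h^2)$-Lipschitz in $a$. So in this norm $A$ is $\tO(h^2)$-Lipschitz in $a$, and tends to $\Phi(d_0/t)/\Phi(d_0)$ uniformly on $\mathcal B$. By (L4) and~\eqref{eq:scale},
\begin{equation}\label{eq:sigma}
\sigma\to\sigma_\infty:=\frac{\Phi(6)\Phi(d_0)}{d_0\Phi'(d_0)}>\Phi(d_0).
\end{equation}

The vector $\Gamma(a)$ is a fixed rational function of the derivatives of $A,\kappa,\chi$ at $1$. Its denominators are powers of $A'(1)$, because $\chi(1)=1$. Let $a^\infty$ be its value at the limits of $A,\kappa,\chi$. These limits do not depend on the choice of $\mathcal B$. The first coordinate of $\Gamma(a)$ is $-\frac12A''(1)\sigma^2-\kappa'(1)\sigma$, so by~\eqref{eq:scale},
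\[
a_2^\infty=\sigma_\infty\Phi(6)\left(\frac{6\Phi'(6)}{\Phi(6)}-1-\frac{d_0\Phi''(d_0)}{2\Phi'(d_0)}\right)>0.
\]
Take $\mathcal B$ to be the ball of radius $a_2^\infty/2$ about $a^\infty$. On $\mathcal B$, the map $\Gamma$ tends uniformly to $a^\infty$ and has Lipschitz constant $\tO(h^2)$. For large $n$ it is a contraction of $\mathcal B$ into itself. Let $a$ be its fixed point. By (R2), iteration computes $a$ to $j$ bits in time $\poly(n,j)$.

With this choice, $R_a(v)=q_a(v)+O(|v|^{k+1})$. Lemma~\ref{lem:cost} at $t=t_v$ now gives
\begin{align}
C_{t_v}(v)&=1+\chi(t_v)\bigl(G_a(v)-q_a(v)\bigr)+o(\eta)&&\text{for }0\le v\le h,\label{eq:key}\\
C_{t_v}(v)&\ge1-O(v^2)+c\tau^2|v|\ge1&&\text{for }-\sqrt h\le v<0.\label{eq:left}
\end{align}
Both estimates are uniform in $v$, and $\chi(t_v)=1+o(1)$.

\subsection{Proof for Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
Take $w_1=w_2\equiv1/2$, $b:=1/\sigma$ and $J_0:=h+b$. A plan $\gamma$ of mass $M+v$ has penalty $h-v$, so
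\begin{equation}\label{eq:obj}
\rho(\gamma)+b\|d\|_\gamma=J_0+b\,(\|d\|_\gamma-t_v).
\end{equation}

\textbf{Case 1: the formula is satisfiable.} Take $j$ with $u(j)=0$, and $v=j\Delta$. By~\eqref{eq:key}, some plan $\gamma$ of mass $M+v$ on incident pairs has $F_{t_v}(\gamma)\le1-\eta/2$. Its mass and distances are bounded, so $F_t(\gamma)$ is $O(1)$-Lipschitz in $t\in[1/2,2]$. Hence $F_{t_v-c\eta}(\gamma)\le1$, and
\begin{equation}\label{eq:yes}
\PW(\mu,\nu)\le J(t_v-c\eta)\le J_0-bc\eta.
\end{equation}

\textbf{Case 2: the formula is unsatisfiable.} Then $u(j)\ge1$ for all $j$, and convexity of $q_a$ gives $G_a\ge q_a$ on $[0,h]$. Convexity of $\Phi$ gives, for every plan and every $t>0$,
\begin{equation}\label{eq:convex}
\|d\|_\gamma\ge t\min\{1,F_t(\gamma)\}.
\end{equation}
Let $|\gamma|=M+v$. If $v\ge-\sqrt h$, then \eqref{eq:key}, \eqref{eq:left} and~\eqref{eq:convex} give $\|d\|_\gamma\ge t_v-o(\eta)$. Suppose instead that $v<-\sqrt h$. All source--sink distances are at least $d_0$, so by~\eqref{eq:sigma},
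\[
F_1(\gamma)\ge(M+v)\Phi(d_0)\ge t_v+(\sigma-\Phi(d_0))|v|-\tO(h)\ge t_v.
\]
Since also $t_v<1$, \eqref{eq:convex} at $t=1$ gives $\|d\|_\gamma\ge t_v$. By~\eqref{eq:obj}, we conclude that $\PW(\mu,\nu)\ge J_0-o(\eta)$.

\textbf{Rounding.} Changing the masses by a total of $\zeta$ changes $\PW$ by $O(\zeta)$, since a plan can be trimmed to fit and trimming does not increase $\|d\|_\gamma$. Changing $b$ and the source--sink distances by relative errors at most $\zeta$ changes $\PW$ by a relative error $O(\zeta)$. Also $\PW\le U=M+h=\Theta(1)$. So we can round the masses, the slides, $b$ and $J_0$ to $O(n)$ bits at a total cost of $o(\eta)$. This produces a rational instance in polynomial time.

The two cases are separated by $\Omega(\eta)$. For a small constant $c$, an $\eps$-solution with $\eps=c\eta$ therefore decides satisfiability. Taking $k=2$ and width $3$ proves i).

For ii), choose $k$ with $3/(k-1)\le\delta$. Then $\eps^{-1/2}=\tO(2^{(1+\delta)n})$. An algorithm as in ii) would decide satisfiability for every fixed width in time $\tO(2^{(1+\delta)(1-2\delta)n})=O(2^{(1-\delta)n})$. This contradicts SETH.
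\end{proof}

\subsection{Proof for Theorem~\ref{thm:minima}}\label{app:minima}

\begin{proof}
Use the unrounded instance on $\T$ with $k=2$, for the single clause requiring the lowest digit to be $0$. Lemma~\ref{lem:formula} then uses $O(1)$ counters. So the layout has $O(n)$ levels in $15$ columns, and hence $O(n)$ atoms. We have $u(j)=0$ for odd $j$ and $u(j)=1$ for even $j$.

Let $v=j\Delta$ with $j$ even. By~\eqref{eq:key}, $C_{t_v}(v)\ge1-o(\eta)$. If $|\gamma|\ge M+v$, scaling $\gamma$ down to mass $M+v$ shows that $F_{t_v}(\gamma)\ge(1-o(\eta))|\gamma|/(M+v)$. So every plan feasible in~\eqref{eq:J} at $t_v$ has mass at most $M+v+o(\eta)$, and $J(t_v)\ge J_0-o(\eta)$.

For odd $j$, \eqref{eq:yes} gives $J(t_{j\Delta}-c\eta)\le J_0-bc\eta$. Since $\eta=o(\Delta)$, this point lies between $t_{(j-1)\Delta}$ and $t_{(j+1)\Delta}$. The function $J$ is continuous, because plans feasible at one scale become feasible at a nearby scale after multiplication by a factor close to $1$. So on each of these $2^{n-1}$ intervals, $J$ attains its minimum in the interior, strictly below its values at the endpoints.
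\end{proof}

\subsection{Proof for Theorem~\ref{thm:alg}}\label{app:alg}

\begin{proof}
If $U=0$, the answer is $0$. Otherwise rescale weights and distances so that $U=b=1$. Then $0\le\rho\le1$ and $\PW\le1$. It suffices to achieve error $O(\eps)$ for $\eps\le1/4$. Here $\poly$ means polynomial in $L$ and $\log(1/\eps)$.

\textbf{Discretization.} Let $Y:=(2+\max w_1+\max w_2)/\eps$, and let $s_0\ge1$ be the least power of two with $\Phi(s_0)\ge Y$. Let $\tilde\Phi\le\Phi$ agree with $\Phi$ up to $s_0$ and follow its tangent afterwards. A plan with $\int\tilde\Phi(d/t)\dd\gamma\le1$ has mass at most $1/Y$ on pairs with $d/t>s_0$. Discarding that mass shows that using $\tilde\Phi$ changes $P(t)$ by at most $\eps$. By (R3), $\log(s\tilde\Phi'(s))$ is $H$-Lipschitz in $\log s$, with $H=O(\log Y)$.

Let $t_i:=\eps e^{\eps i}$ and $I:=\lceil\eps^{-1}\log\eps^{-1}\rceil$. Define the matrices $c_i:=\tilde\Phi(d/t_i)$ and $D_i:=c_i-c_{i+1}$. For a pair with $d>0$, the entry of $D_i$ is the integral of $s\tilde\Phi'(s)$ with respect to $\log s$ over an interval of length $\eps$. So these entries lie in $[2^{-\poly},2^{\poly}]$, and consecutive ones differ by a factor at most $e^{H\eps}$. Round the $c_i$ to polynomially many bits by a fixed rule, keeping zero entries. We can do this with relative error at most $\eps$, and so that entrywise
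\begin{equation}\label{eq:D}
e^{-\beta}D_i\le D_{i+1}\le e^\beta D_i,\qquad\beta:=2H\eps.
\end{equation}
Let $P_i:=\min\{\rho(\gamma):\gamma\in\Pi_\le(\mu,\nu),\ \langle c_i,\gamma\rangle\le1\}$. Any one $P_i$ is computable in polynomial time. Scaling a plan by $1-\eps$ changes $\rho$ by at most $\eps$, and $P$ is non-increasing. Therefore
\[
\PW(\mu,\nu)=\min_{0\le i\le I}(t_i+P_i)+O(\eps).
\]

\textbf{A monotone quantity.} The sequence $P_i$ is non-increasing. By binary search, find the last index $I'\le I$ with $P_{I'}>\min\rho$, taking $I'=-1$ if there is none. Among later indices, only $I'+1$ needs to be tested. For $i\le I'$, LP duality gives an optimal plan $\gamma^i$ and a multiplier $\theta_i>0$, both of polynomial bit length, such that
\[
\langle c_i,\gamma^i\rangle=1,\qquad\rho(\gamma)+\theta_i(\langle c_i,\gamma\rangle-1)\ge P_i\quad\text{for all }\gamma\in\Pi_\le(\mu,\nu).
\]
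Put $S_i:=\langle D_i,\gamma^i\rangle>0$. For $i<j\le I'$, insert $\gamma^j$ in the inequality for $i$, and $\gamma^i$ in the one for $j$. This gives
\[
\theta_j\langle c_i-c_j,\gamma^i\rangle\le P_i-P_j\le\theta_i\langle c_i-c_j,\gamma^j\rangle.
\]
Since $c_i-c_j=D_i+\dots+D_{j-1}$, we obtain from~\eqref{eq:D} that
\begin{equation}\label{eq:secant}
\theta_jS_i\,e^{-\beta(j-i)}\le\frac{P_i-P_j}{j-i}\le\theta_iS_j\,e^{\beta(j-i)}.
\end{equation}
Hence $Z_i:=\log(S_i/\theta_i)+2\beta i$ is non-decreasing. Its total increase is polynomial, by the bound on bit lengths and because $\beta I$ is polynomial.

\textbf{Interpolation.} For $i<l<j$, apply~\eqref{eq:secant} to $(i,l)$ and $(l,j)$ and divide. The unknowns $\theta_l$ and $S_l$ cancel, leaving
\[
\alpha\le\frac{P_i-P_l}{P_l-P_j}\cdot\frac{j-l}{l-i}\le\alpha\,e^{Z_j-Z_i},\qquad\alpha:=\frac{S_i}{S_j}\,e^{-\beta(j-i)}.
\]
The function $x\mapsto1/(1+e^x)$ is $1$-Lipschitz, so
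\begin{equation}\label{eq:interp}
\left|P_l-P_j-\frac{(P_i-P_j)(j-l)}{j-l+\alpha(l-i)}\right|\le(P_i-P_j)(Z_j-Z_i).
\end{equation}

\textbf{The algorithm.} Split $[0,I']$ into $O(\eps^{-1/2}\log\eps^{-1})$ intervals of length at most $\eps^{-1/2}$, and solve the LPs at their endpoints. In each round, bisect every interval $[i,j]$ with $j-i\ge2$ and $(P_i-P_j)(Z_j-Z_i)>\eps$, and solve the LP at the new index. By Cauchy--Schwarz, the number of intervals bisected in one round is at most
\[
\eps^{-1/2}\sum_{[i,j]}\sqrt{(P_i-P_j)(Z_j-Z_i)}\le\eps^{-1/2}\sqrt{Z_{I'}-Z_0}.
\]
There are $O(\log\eps^{-1})$ rounds. On each final interval, \eqref{eq:interp} gives every unknown $P_l$ within $\eps$. Also $t_l$ is within $O(\eps^2(j-i)^2)=O(\eps)$ of its linear interpolant. Computing $\alpha,t_i,t_j$ to relative error $\eps$ adds another $O(\eps)$. It remains to minimize a linear function plus a fractional linear one over the integers in $[i,j]$. This is done by testing the endpoints and the integers next to the roots of a quadratic. The total time is $\eps^{-1/2}\poly$.
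\end{proof}

\subsection{Proof for Proposition~\ref{prop:line}}\label{app:line}

\begin{proof}
Let $n$ be the number of atoms, and let $C(z)$ be the least value of $\int d^p\dd\gamma$ over partial plans of mass $z$. This function is convex and piecewise linear. Up to a constant, \eqref{eq:def} minimizes $bC(z)^{1/p}-(w_1+w_2)z$. This is concave on each linear piece of $C$, so it is minimal at a vertex of the graph of $C$. The chord method~\cite{es} lists these vertices using $O(1)$ LPs per vertex. It therefore suffices to show that $C$ has $O(n^4)$ slopes.

Order the atoms along the line, putting a source before a sink at the same location. Let $\theta$ be a slope of $C$, and consider the face of $\Pi_\le(\mu,\nu)$ that minimizes $\int(d^p-\theta)\dd\gamma$. Choose $\gamma,\gamma'$ of different masses in its relative interior. They leave the same atoms unexhausted, and we call these atoms free. No transported pair has a free atom strictly between its endpoints in the order. Otherwise that atom could replace the endpoint of the same type for a little mass, which would lower the cost.

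So both plans split into blocks delimited by consecutive free atoms, and their masses differ in some block. This block has a free source at one end and a free sink at the other, since otherwise one of its marginals would be fixed. Let $C_*(z)$ be the least cost of a plan of mass $z$ in this block that exhausts the inner atoms, with no upper bound at the two ends. The marginals of such a plan are determined by $z$, and their monotone coupling is optimal. Its cost is linear in $z$ until a partial sum of source masses crosses a partial sum of sink masses. These sums are affine in $z$, so $C_*$ has $O(n^2)$ pieces.

Both ends of the block are free. So the restrictions of $\gamma$ and $\gamma'$ to the block are local, hence global, minimizers of $\int(d^p-\theta)$ among all such plans. Thus $C_*(z)-\theta z$ has two distinct minimizers, and $\theta$ is a slope of $C_*$. There are $O(n^2)$ possible blocks, which gives $O(n^4)$ slopes.
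\end{proof}

\end{document}
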